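# Hiding Data Suffices: Masked Sparse Coding Is Identifiable at Every Noise Level and Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking has been proposed as a remedy for overfitting in noisy sparse coding when the learned dictionary is wider than the true one. The existing guarantee says that the true dictionary becomes *a* minimizer of the masked loss as the signal-to-noise ratio diverges. We prove a converse that needs no limit. With posterior-mean decoding, *every* minimizer of the masked squared loss has exactly the true signal distribution and the true noise variances. This holds for any width, any level of unknown heteroscedastic Gaussian noise, arbitrarily correlated supports, and sparsity up to a constant fraction of the dimension. For Gaussian codes, or bounded codes with a small Gaussian perturbation, the learned dictionary is unconstrained. For other continuous codes it must satisfy a generic injectivity condition. We then give a masked estimator that searches over all widths and recovers the true atoms from $n$ samples. In the Gaussian model its error is $O_P(n^{-\gamma})$ for any chosen $\gamma<1/2$.

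## 1 Introduction

Sparse coding explains a measurement $y\in\mathbb R^d$ as $Az+\epsilon$, where $A\in\mathbb R^{d\times p}$ is a dictionary, $z$ is a $k$-sparse code, and $\epsilon$ is noise. The number of atoms $p$ is rarely known, so one often fits a wider, or *over-realized*, dictionary $B$. Sulam et al. (2022) showed that this can help when there is no noise.

With noise, Chidambaram et al. (2023) showed that the extra atoms can lower the reconstruction loss by fitting $\epsilon$. They proposed to decode from some coordinates of $y$ and to measure the error on the others. For Gaussian codes, they proved that the gap between the masked loss of $A$ and the optimal masked loss vanishes as the signal strength tends to infinity.

A learner needs the opposite implication, that an optimal masked loss forces recovery, and needs it at the noise level of the data. There is reason to doubt this implication. A squared loss sees only the conditional means of hidden coordinates, and these do not usually determine a distribution. For example, $\mathcal N(0,\Sigma)$ and $\mathcal N(0,2\Sigma)$ have the same conditional means under every mask. This leads to our question:

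> *At a fixed noise level, and with no bound on the width, does masked prediction determine a sparse coding model? If it does, can the atoms be estimated from samples?*

### 1.1 Main Contributions and Outline

The answer to both parts is yes. Section 2 defines the objective. It uses the random masks and squared loss with which Chidambaram et al. train, but decodes with the posterior mean under a learned code distribution in place of Orthogonal Matching Pursuit (OMP). Some change is necessary: at fixed noise, $A$ need not even minimize the OMP objective (Remark 3.3).

Our main result, Theorem 3.2, shows that every minimizer has the true signal distribution and noise covariance. The key idea is that equality of two masked predictors is a convolution identity, and that this identity survives restriction to any linear subspace. On a subspace of dimension at most $2k$, the hidden part of a sparse signal determines its visible part linearly. Masked prediction therefore reveals the gradient of a log-density there, which can be integrated.

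Theorem 3.6 turns this into an estimator. A vanishing penalty on atom usage selects $A$ among the dictionaries that generate the same signals. The estimator knows neither $p$ nor the noise variances, and it may use more atoms than there are samples. In the Gaussian model its rate is arbitrarily close to the parametric one.

These results concern global minimizers. We do not give a polynomial-time algorithm.

### 1.2 Related Work

**Sparse Coding.** Gribonval et al. (2015) find a local minimum near $A$ under noise when the width is known. Garfinkle and Hillar (2019) allow a modest overestimate of the width, with an error proportional to a bound on the noise. Our condition on supports is their singleton intersection property. Peng et al. (2026) use a similar condition to study undersized dictionaries on noiseless data. Moment methods (Barak et al., 2015) give algorithms under moment conditions on the codes. The closest work is Chidambaram et al. (2023), described above.

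**Masked Prediction.** The masked risk decomposition for independent noise also underlies Noise2Self (Batson and Royer, 2019). Full conditional *distributions* determine a positive joint law (Besag, 1974), and Cai and Shi (2026) study the stability of such identification under log loss. Liu et al. (2022) initiated the study of identifiability from masked conditional *means*. They prove it for Gaussian hidden Markov models with known noise and a fixed number of linearly independent, unit-norm means. Medina Moreira et al. (2026) show that a linear masked autoencoder attains positive overlap with a single spike under unknown heterogeneous noise. To our knowledge, exact identification from the masked squared loss was not known for overcomplete sparse models at fixed noise, even when the width is given.

**Tools.** Posterior-mean sparse decoding was studied by Elad and Yavneh (2009). The link between posterior means and log-density gradients is Tweedie's formula (Efron, 2011). Our penalty is a version of the minimum entropy principle of Barlow et al. (1989), and is related to description-length criteria for dictionaries (Ramírez and Sapiro, 2012).

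## 2 Preliminaries and Setup

**Notation.** We write $A_j$ for a column of $A$ and $A_S$ for a set of columns. For $K\subseteq[d]$, $x_K=P_Kx$ is the restriction of $x$ to $K$, and $D_K$ is the corresponding block of a diagonal matrix $D$. A *mask* is a set $M\subset[d]$ of $m$ visible coordinates, and $H=[d]\setminus M$ is the hidden set.

### 2.1 Background on Sparse Coding

The data are $y=x+\epsilon$, where $x=Az$, the columns of $A$ have unit norm, and $\epsilon\sim\mathcal N(0,D)$ is independent of $z$. The matrix $D\succ0$ is diagonal and unknown. We write $\mathcal S$ for the family of supports that $z$ takes with positive probability. The recovery error of Sulam et al. (2022), in the form used by Chidambaram et al. (2023), is
$$d_R(A,B)=\frac1p\sum_{i=1}^p\min_{j,\ c=\pm1}\|A_i-cB_j\|^2 .$$
Any fine net of the sphere has small $d_R$, so we will also bound how often the remaining columns of $B$ are used.

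### 2.2 Masked Sparse Coding via Posterior Means

A *candidate* is a triple $\theta=(B,Q,D')$. Here $B$ has finitely or countably many unit columns, $Q$ is any distribution on $k$-sparse codes $z'$ with $\mathbb E\|z'\|<\infty$, and $D'\succ0$ is diagonal. Write $x'=Bz'$. The candidate predicts the hidden coordinates by
$$f_{\theta,M}(t)=\mathbb E\,[\,x'_H\mid x'_M+\epsilon'_M=t\,],\qquad z'\sim Q,\quad \epsilon'\sim\mathcal N(0,D').$$
With $M$ uniform over masks, its loss is
$$L_{mask}(\theta)=\mathbb E_{M,y}\,\|y_H-f_{\theta,M}(y_M)\|^2 .$$
Let $\theta^*$ be the true model and $f^*_M$ its predictor. Since $f_M^*(y_M)=\mathbb E[y_H\mid y_M]$,
$$\mathcal E(\theta):=L_{mask}(\theta)-L_{mask}(\theta^*)=\mathbb E_{M,y}\,\|f_{\theta,M}(y_M)-f^*_M(y_M)\|^2. \tag{2.1}$$
Thus $\theta^*$ is a minimizer, and the task is to find all the others.

### 2.3 Conditions on the Data-Generating Process

**Definition 2.1 (General Position).** $A$ is in *general position* if all its square submatrices of order at most $4k$ are invertible.

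A Gaussian matrix with normalized columns is almost surely in general position, however large $p$ is.

**Definition 2.2 (Gaussian and Smoothed Codes).** A code is *Gaussian* if its support has size $k$ and, given the support, its nonzero entries are i.i.d. $\mathcal N(0,s^2)$ for a fixed $s>0$. It is *smoothed* if, given the support $S$, the law of $z_S$ is a finite mixture of laws of the form $\zeta+g$. Here $\zeta$ is any bounded random vector and $g$ is an independent nondegenerate Gaussian vector.

Gaussian codes are those of the masking theorem of Chidambaram et al. (2023), and they are smoothed. For codes that are not smoothed, we will need a condition on the candidate.

**Definition 2.3 (Decodability).** A candidate is *decodable* if $P_M$ is injective on $\{Bv:\|v\|_0\le k\}$ for every mask $M$.

When $m\ge2k$, this holds for almost every $B$ of any finite width.

## 3 Main Results

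**Assumption 3.1.**

1. $A$ is in general position, and $4k<m<d-4k$.
2. Every $S\in\mathcal S$ has size $k$, and $\mathbb E\|z\|^2<\infty$. Given the support $S$, the vector $z_S$ assigns probability zero to every affine hyperplane of $\mathbb R^S$.
3. We have $p\ge2$, and for all $i\ne j$ some $S\in\mathcal S$ contains $i$ but not $j$.

The assumption involves no signal-to-noise ratio and no independence within $z$. Part 3 is necessary for recovering atoms: if $i$ never occurs without $j$, one can replace $A_i$ by a multiple of $A_i+A_j$ and generate the same data.

**Theorem 3.2 (Masking Identifies the Model).** *Let Assumption 3.1 hold, and let $\theta=(B,Q,D')$ be a minimizer of $L_{mask}$, of any width. Suppose that $z$ is smoothed or that $\theta$ is decodable. Then $Bz'$ has the same distribution as $Az$, and $D'=D$.*

**Proof Sketch.** The two predictors are ratios $N/Z$ and $N'/Z'$ of Laplace transforms, so $NZ'=ZN'$. We restrict this convolution identity to subspaces $U$ of dimension at most $2k$, where a linear map sends $N_U$ to $\nabla Z_U$. For smoothed codes, $\nabla\log Z_U$ grows at high frequencies. This forces the candidate's visible coordinates onto the true subspaces, and so substitutes for decodability. Comparing overlapping masks then gives $D'=\rho D$ and $Z_U\propto(Z'_U)^\rho$. Finally, both transforms are sums over supports, and a power can be additive only if $\rho=1$.

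**Remark 3.3.** With OMP decoding, $A$ need not be a minimizer. Fix $D$ and let the scale $s$ of a Gaussian code tend to zero. The dictionary $B=I_d$ predicts zero on $H$, so its loss exceeds $\mathbb E\|\epsilon_H\|^2$ by $O(s^2)$. OMP is continuous almost everywhere. By Fatou's lemma, the corresponding excess for $A$ has lower limit at least $\mathbb E\|P_HA\,\hat z_{\rm OMP}(\epsilon_M)\|^2>0$.

**Remark 3.4.** Without masking, posterior-mean decoding still overfits. Let $x'$ be uniform on a finite set $X$, which is a 1-sparse model, and let $D'=\sigma^2I$ with $\sigma\to0$. The reconstruction loss tends to $\mathbb E\operatorname{dist}(y,X)^2$, which can be arbitrarily small. The true model has positive reconstruction loss.

For $k\geq 2$, the signal distribution alone cannot single out $A$ at large width, because a dictionary may contain a separate basis for every support. To break such ties, define the usage $u_j=Q(z'_j\ne0)$ and
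$$\operatorname{Ent}(\theta)=\sum_j u_j\log(1/u_j).$$

**Corollary 3.5.** *In the setting of Theorem 3.2, $\operatorname{Ent}(\theta)\ge\operatorname{Ent}(\theta^*)$. Equality holds if and only if the columns of $B$ with positive usage are exactly the columns of $A$, each appearing once, up to sign.*

In particular, two models satisfying Assumption 3.1 with the same $k$ and the same masked predictors are equal up to the order and signs of their atoms. To see this, apply the corollary in both directions. The function learned by an ideal masked autoencoder therefore determines the whole sparse coding model.

We now turn to finite samples. Given i.i.d. pairs $(y_1,M_1),\dots,(y_n,M_n)$, let $L_n$ be the empirical version of $L_{mask}$. Let $\Theta_b$ consist of the candidates, of all finite widths, such that
$$b^{-1}I\preceq D'\preceq bI,\qquad \mathbb E\exp(\|z'\|^2/b^2)\le2 .$$
Fix a class $\Theta\subseteq\Theta_b$ containing $\theta^*$, and let $\lambda_n=n^{-\gamma}$ with $0<\gamma<1/2$. Let $\hat\theta=(\hat B,\hat Q,\hat D)$ be any element of $\Theta$ that comes within $\lambda_n^2$ of
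$$\inf_{\theta\in\Theta}\ L_n(\theta)+\lambda_n\operatorname{Ent}(\theta). \tag{3.1}$$
Let $\hat B_{\rm top}$ consist of its $p$ most used columns, with the best ordering and signs. Let $\hat\delta$ be the probability under $\hat Q$ of using any other column, and put
$$\operatorname{err}_n=\|\hat B_{\rm top}-A\|_F+\|\hat D-D\|_F+\hat\delta .$$

**Theorem 3.6 (Recovery at Unbounded Width).** *Let Assumption 3.1 hold.*

*(a) Suppose that $z$ is smoothed, or that every dictionary in $\Theta$ satisfies $\|P_MBv\|\ge\|Bv\|/b$ for all masks $M$ and all $2k$-sparse $v$. Then $\operatorname{err}_n\to0$ in probability.*

*(b) Suppose that all members of $\Theta$, including $\theta^*$, have Gaussian codes. Their scales and support distributions may be arbitrary. Then*
$$\operatorname{err}_n=O_P(n^{-\gamma}),\qquad\text{and hence}\qquad d_R(A,\hat B)=O_P(n^{-2\gamma}).$$

**Proof Sketch.** Posterior means are smooth uniformly in the width, which gives a deviation bound that does not count atoms. Bounded entropy prevents usage from escaping to ever rarer atoms, so Theorem 3.2 applies to limits of estimators. For (b), we prove an infinitesimal version of Theorem 3.2. Spurious mass $\delta$ changes the predictor by $O(\delta)$ on a ball but costs $\delta\log(1/\delta)$ in entropy, so it cannot slow the rate.

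**Remark 3.7.** The constants in (b) depend on the true model and on $m$, $b$ and $\gamma$. We make no claim that they are polynomial in $d$ or $k$.

## 4 Conclusion

Masked least squares loses no information about a sparse signal in Gaussian noise, although it sees only conditional means. With a posterior-mean decoder and a vanishing usage penalty, unlimited over-realization causes no asymptotic bias. In the Gaussian model it still permits a nearly parametric rate.

Three questions remain open. We do not know whether Theorem 3.2 holds when the code is not smoothed and the candidate is not decodable. Our convolution identity is specific to Gaussian noise. Finally, it would be valuable to find conditions under which (3.1) can be optimized efficiently.

## References

- B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
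- H. Barlow, T. Kaushal, G. Mitchison. Finding minimum entropy codes. *Neural Computation*, 1989.
- J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. ICML, 2019.
- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- Y. Cai, J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
- M. Chidambaram, C. Wu, Y. Cheng, R. Ge. Hiding data helps: On the benefits of masking for sparse coding. ICML, 2023. arXiv:2302.12715.
- B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
- M. Elad, I. Yavneh. A plurality of sparse representations is better than the sparsest one alone. *IEEE Trans. Inf. Theory*, 2009.
- C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
- R. Gribonval, R. Jenatton, F. Bach. Sparse and spurious: Dictionary learning with noise and outliers. *IEEE Trans. Inf. Theory*, 2015.
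- G. Gundersen. Estimates for the logarithmic derivative of a meromorphic function, plus similar estimates. *J. London Math. Soc.*, 1988.
- Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd ed., 2004.
- B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: A parameter identifiability view. arXiv:2202.09305, 2022.
- J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.
- K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.
- I. Ramírez, G. Sapiro. An MDL framework for sparse coding and dictionary learning. *IEEE Trans. Signal Process.*, 2012.
- E. Stein, R. Shakarchi. *Complex Analysis*, 2003.
- J. Sulam, C. You, Z. Zhu. Recovery and generalization in over-realized dictionary learning. *JMLR*, 2022.

## A Full Proofs

Three auxiliary facts, Lemmas A.9–A.11, are collected in Section A.4. We call a bounded function $h$ on $[0,\infty)$ *negligible* if $T^{-1}\int_0^T|h|\to0$. Finite sums of negligible functions are negligible, and so are positive powers of their absolute values.

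### A.1 Proof of Theorem 3.2

Put $\Lambda=D^{-1}D'$ and fix a mask $M$. Define
$$\eta=D_M^{-1}x_M,\qquad \omega=\exp(-\eta^\top D_M\eta/2),$$
$$\mu(E)=\mathbb E[\omega\,\mathbf 1_{\eta\in E}],\qquad \nu(E)=\mathbb E[\omega\,x_H\mathbf 1_{\eta\in E}].$$
The transforms $Z(t)=\int e^{t^\top\eta}\,d\mu$ and $N(t)=\int e^{t^\top\eta}\,d\nu$ are entire on $\mathbb C^m$. Bayes' rule gives $f_M^*=N/Z$ on $\mathbb R^m$. Define $\eta',\mu',\nu',Z',N'$ in the same way from $x'$ and $D'$.

The density of $y_M$ is positive everywhere. By (2.1) and analytic continuation, a minimizer therefore satisfies
$$NZ'=ZN'\quad\text{on }\mathbb C^m. \tag{A.1}$$

Let $\alpha_j=D_M^{-1}P_MA_j$ and $V_S=\operatorname{span}\{\alpha_j:j\in S\}$. By general position, the *true subspaces* $V_S$, $S\in\mathcal S$, are distinct and $k$-dimensional. By Assumption 3.1(3) there are at least two of them. Splitting by support gives $\mu=\sum_S\mu_S$, where $\mu_S$ is carried by $V_S$ and vanishes on its proper affine subspaces.

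For a subspace $U\subseteq\mathbb R^m$, a subscript $U$ denotes the transform of the measure restricted to $U$. Note that $\mu|_U=\sum_{V_S\subseteq U}\mu_S$.

Call $U$ *admissible* if $\dim U\le2k$ and $U$ contains a true subspace. In that case $J(U)=\{j:\alpha_j\in U\}$ has at most $2k$ elements, so the vectors $P_HA_j$, $j\in J(U)$, are independent. Choose a linear map $\Phi_U$ with $\Phi_UP_HA_j=\alpha_j$ for all $j\in J(U)$.

**Lemma A.1 (Localization).** *For every subspace $U$, we have $N_UZ'_U=Z_UN'_U$. If $U$ is admissible, then*
$$Z'_U\,\nabla Z_U=Z_U\,\Phi_UN'_U. \tag{A.2}$$

*Proof.* By uniqueness of Fourier transforms, (A.1) says that $\nu*\mu'=\mu*\nu'$.

We claim that for $\mu\otimes\mu'$-almost every pair, $\eta+\eta'\in U$ holds exactly when $\eta$ and $\eta'$ both lie in $U$. This is clear if $\eta'\in U$. If $\eta'\notin U$, the set $\{\eta\in V_S:\eta+\eta'\in U\}$ is empty or is an affine subspace of $V_S$ that omits $0$. It is therefore $\mu_S$-null, which proves the claim.

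Since $\nu\ll\mu$ and $\nu'\ll\mu'$, restricting the convolution identity to $U$ gives $\nu|_U*\mu'|_U=\mu|_U*\nu'|_U$. This is the first statement. For admissible $U$, we have $\Phi_Ux_H=\eta$ almost surely on $\{\eta\in U\}$. Hence $\Phi_UN_U=\nabla Z_U$, and (A.2) follows. ∎

Call $v\in\mathbb R^m$ *transverse* if it is not orthogonal to any true subspace.

**Lemma A.2.** *Suppose that $\tau\mapsto Z'_U(\mathrm i\tau v)$ is negligible for every admissible $U$ and transverse $v$. Then $\mu'$ is carried by $\bigcup_SV_S$ and vanishes on every proper linear subspace of each $V_S$.*

*Proof.* Let $W$ be a subspace of dimension at most $k$ that is not a true subspace. Then $W$ contains no $V_S$, so each $W^\perp\cap V_S^\perp$ is a proper subspace of $W^\perp$. Hence $W^\perp$ contains a transverse $v$.

Take $U=W+V_S$ for any $S\in\mathcal S$. The image of $\mu'|_U$ under $\eta'\mapsto v^\top\eta'$ has mass at least $\mu'(W)$ at zero. By Lemma A.10 this image has no atoms, so $\mu'(W)=0$. The result follows because $\mu'$ is carried by countably many subspaces of dimension at most $k$. ∎

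**Lemma A.3.** *For every mask $M$, the vector $x'$ is almost surely a function of $x'_M$.*

*Proof.* For decodable candidates this is the definition, so assume that $z$ is smoothed. We verify the hypothesis of Lemma A.2. Fix an admissible $U$ and a transverse $v$, and let $a(\tau)=Z_U(\mathrm i\tau v)$.

Condition on the support $S$, the mixture component and $\zeta$, so that $z_S\sim\mathcal N(\zeta,\Gamma)$. We have $\omega=\exp(-z_S^\top\Xi z_S/2)$ for some $\Xi\succeq0$. Weighting by $\omega$ therefore gives a positive multiple of
$$\mathcal N\big((I+\Gamma\Xi)^{-1}\zeta,\ (\Gamma^{-1}+\Xi)^{-1}\big).$$
The mean is bounded and the covariance does not depend on $\zeta$. Also, $v^\top\eta$ is a nonzero linear form in $z_S$. Consequently $a$ is a finite sum
$$a(\tau)=\sum_\ell e^{-s_\ell\tau^2/2}g_\ell(\tau),\qquad s_\ell>0,$$
where each $g_\ell$ is the Fourier transform of a nonzero, positive, compactly supported measure.

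Let $s=\min_\ell s_\ell$ and $g=\sum_{\ell:s_\ell=s}g_\ell$. Then $g$ is entire of exponential type and $g(0)>0$. Writing a dot for $d/d\tau$, for some $c>0$ we have
$$e^{s\tau^2/2}a=g+O(e^{-c\tau^2}),\qquad e^{s\tau^2/2}\dot a=-s\tau g+\dot g+O(e^{-c\tau^2}).$$
By Lemma A.11, $\dot a/a=-s\tau(1+o(1))$ as $\tau\to\infty$ outside a set of density zero. On the other hand, (A.2) gives
$$\dot a(\tau)\,Z'_U(\mathrm i\tau v)=\mathrm i\,a(\tau)\,v^\top\Phi_UN'_U(\mathrm i\tau v),$$
and $\|N'_U(\mathrm i\tau v)\|\le\mathbb E\|x'\|$. So the bounded function $Z'_U(\mathrm i\tau v)$ is $O(1/\tau)$ outside a set of density zero, and is negligible.

Now apply Lemma A.2 to every mask. Almost surely, for each $M$, the vector $P_M\Lambda^{-1}x'=D_M\eta'$ equals $P_MA\xi^M$ for a $k$-sparse $\xi^M$. By Lemma A.9(b), $x'=\Lambda A\xi$ for a single $k$-sparse $\xi$. By Lemma A.9(a), $x'_M$ determines $\xi$. ∎

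**Lemma A.4.** *Almost surely $x'=A\xi$ for a $2k$-sparse $\xi$. Moreover, $\Lambda=\rho I$ for some $\rho>0$. For every admissible $U$ with $\mu'(U)>0$, there is $c_U>0$ such that*
$$|Z_U|=c_U|Z'_U|^{\rho}\quad\text{on }\mathbb C^m. \tag{A.3}$$

*Proof.* By Lemma A.3 we can write $x'_H=r(\eta')$, so that $\nu'=r\mu'$. Let $U$ be admissible, and let $w$ be orthogonal to the columns of $P_HA_{J(U)}$. Then $w^\top N_U=0$. Since $Z_U>0$ on $\mathbb R^m$, Lemma A.1 gives $w^\top N'_U=0$. Hence $w^\top r=0$ almost everywhere for $\mu'|_U$, that is,
$$x'_H\in\operatorname{span}(P_HA_{J(U)})\quad\text{almost surely on }\{\eta'\in U\}. \tag{A.4}$$

Countably many admissible subspaces carry $\mu'$. So for every hidden set $H$, the vector $x'_H$ is almost surely a $2k$-sparse combination of columns of $P_HA$. Lemma A.9(b), applied to the hidden sets, gives $x'=A\xi$ with $\xi$ $2k$-sparse.

By (A.4) and Lemma A.9(a), $\operatorname{supp}\xi\subseteq J(U)$ almost surely on $\{\eta'\in U\}$. On that event, $\Phi_Ux'_H=D_M^{-1}x'_M=\Lambda_M\eta'$. Thus (A.2) becomes
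$$Z'_U\,\nabla Z_U=Z_U\,\Lambda_M\nabla Z'_U. \tag{A.5}$$

Suppose $\mu'(U)>0$, which holds for at least one admissible $U$. Let $\Psi$ and $\Psi'$ be the Hessians at zero of $\log Z_U$ and $\log Z'_U$. By (A.5), $\Psi=\Lambda_M\Psi'$. Transposing gives $\Psi=\Psi'\Lambda_M$, so $\Lambda_M$ commutes with $\Psi$.

The matrix $\Psi$ is the covariance of the normalized measure $\mu|_U$. Its range is therefore $\sum_{V_S\subseteq U}V_S$, which is spanned by at most $2k$ of the $\alpha_j$. This range is invariant under $\Lambda_M$, so $\Lambda_M$ is scalar by Lemma A.9(c). Any two coordinates lie in a common mask, so $\Lambda=\rho I$.

Finally, (A.5) shows that $\log|Z_U|-\rho\log|Z'_U|$ is locally constant on $\{Z_UZ'_U\ne0\}$. This set is connected and dense in $\mathbb C^m$, which gives (A.3). ∎

*Proof of Theorem 3.2.* Fix a mask. For admissible $U$ and transverse $v$, the function $Z_U(\mathrm i\tau v)$ is negligible by Lemma A.10. The function $Z'_U(\mathrm i\tau v)$ is either zero or negligible by (A.3). So Lemma A.2 applies. With $\mu'_S=\mu'|_{V_S}$, it gives $\mu'|_U=\sum_{V_S\subseteq U}\mu'_S$ for every subspace $U$.

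Write $Z_S$ and $Z'_S$ for the transforms of $\mu_S$ and $\mu'_S$, and fix $t\in\mathbb R^m$. If $v$ is not orthogonal to $V_S$, then $Z_S(t+\mathrm i\tau v)$ is negligible by Lemma A.10. So is $Z'_S(t+\mathrm i\tau v)$, because either $\mu'_S=0$ or (A.3) holds for $U=V_S$.

Fix $S_0$ with $\mu'_{S_0}\ne0$. Take any other $S_1\in\mathcal S$ and put $U=V_{S_0}+V_{S_1}$. Given a true subspace $V_S\subseteq U$, choose $v$ orthogonal to $V_S$ and to no other true subspace. Then
$$Z_U(t+\mathrm i\tau v)=Z_S(t)+h(\tau),\qquad Z'_U(t+\mathrm i\tau v)=Z'_S(t)+h'(\tau),$$
where $|h|+|h'|$ is negligible. Along a sequence on which $|h|+|h'|\to0$, equation (A.3) yields
$$Z_S(t)=c_UZ'_S(t)^\rho\qquad\text{for every }V_S\subseteq U. \tag{A.6}$$
In particular, all these $Z'_S(t)$ are positive. Summing (A.6) and using (A.3) once more gives
$$\sum_{V_S\subseteq U}Z'_S(t)^\rho=\Big(\sum_{V_S\subseteq U}Z'_S(t)\Big)^{\rho}.$$
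There are at least two terms, so $\rho=1$. Thus $D'=D$.

Now (A.6) says that $\mu_{S_0}=c_U\mu'_{S_0}$ and $\mu_{S_1}=c_U\mu'_{S_1}$. The first equation shows that $c_U$ does not depend on $S_1$, so $\mu$ and $\mu'$ are proportional. Dividing by the common weight $\omega$, the probability laws of $x_M$ and $x'_M$ are proportional, hence equal. Both $x$ and $x'$ lie in $\{A\xi:\|\xi\|_0\le2k\}$, on which $P_M$ is injective. So $x$ and $x'$ have the same law. ∎

### A.2 Proof of Corollary 3.5

Let $u_i^*=\mathbb P(z_i\neq0)$. The corollary follows from Theorem 3.2 and the next lemma, applied with $T=\operatorname{supp}z'$.

**Lemma A.5.** *Let $T$ be a random set of at most $k$ column indices of $B$, and let $x'\in\operatorname{span}(B_T)$ have the law of $Az$. Let $S$ be the support of the $k$-sparse representation of $x'$ in $A$, and let $u_j=\mathbb P(j\in T)$. Then $\sum_ju_j\log(1/u_j)\ge\operatorname{Ent}(\theta^*)$. Equality holds if and only if, after relabeling and sign changes, $B_{[p]}=A$ and $T=S$ almost surely.*

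*Proof.* Given $S$, the vector $x'$ almost surely avoids any fixed subspace of dimension at most $k$ other than $\operatorname{span}(A_S)$. There are countably many values of $T$, so $B_T$ is almost surely a basis of $\operatorname{span}(A_S)$.

If $u_j>0$, then $B_j$ has a unique $k$-sparse representation in $A$. Call its support $I_j$. Almost surely, $j\in T$ implies $I_j\subseteq S$. Therefore
$$u_j\le\mathbb P(I_j\subseteq S)\le u_i^*\qquad\text{for all }i\in I_j. \tag{A.7}$$
Write $B_T=A_SX$. A nonzero term in the expansion of $\det X$ gives a bijection $\iota:T\to S$ with $\iota(j)\in I_j$. By (A.7),
$$\sum_ju_j\log\frac1{u_j}=\mathbb E\sum_{j\in T}\log\frac1{u_j}\ \ge\ \mathbb E\sum_{i\in S}\log\frac1{u_i^*}=\operatorname{Ent}(\theta^*).$$

Suppose equality holds. Then each used $j$ has some $i\in I_j$ for which both inequalities in (A.7) are tight. Assumption 3.1(3) forces $I_j=\{i\}$. So $B_j=\pm A_i$, and the events $j\in T$ and $i\in S$ coincide almost surely. Two used columns cannot share the same $i$, since $B_T$ is a basis. Every $i$ occurs, since $\iota$ is onto $S$. The converse is immediate. ∎

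### A.3 Proof of Theorem 3.6

Constants $c,C$ may depend on the true model and on $m,b,\gamma$. They never depend on the candidate or its width.

**Lemma A.6 (Deviation Bound).** *For each $\beta\in(0,1/2)$ there are random variables $X_n=O_P(n^{-1/2})$ such that*
$$|L_n(\theta)-L_n(\theta^*)-\mathcal E(\theta)|\le X_n\,\mathcal E(\theta)^\beta\qquad\text{for all }\theta\in\Theta_b.$$

*Proof.* By Jensen's inequality, a candidate's density for $y_M$ is at least $e^{-C(1+\|y\|^2)}$. Its noise density is bounded above. So the posterior expectation of $\exp(\|z'\|^2/b^2)$ is at most $e^{C(1+\|y\|^2)}$. By Markov's inequality, posterior moments of order $\ell$ are at most $C_\ell(1+\|y\|)^\ell$.

Derivatives of $f_{\theta,M}$ are joint posterior cumulants of $x'_H$ and $\eta'$. Each is therefore bounded by a polynomial in $\|y\|$, uniformly over $\Theta_b$. In particular, $\mathcal E$ is bounded on $\Theta_b$.

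Let $\pi$ be the true density of $y$. The same argument, with all coordinates visible, bounds each derivative of $\log\pi$ by a polynomial. Also $\pi(y)\le Ce^{-c\|y\|^2}$, because $\theta^*\in\Theta_b$.

Fix $M$ and $a\in(0,1/4)$, and set
$$g_\theta(y)=\|y_H-f_{\theta,M}\|^2-\|y_H-f^*_M\|^2,\qquad h_\theta=g_\theta\,\pi^{(1-a)/2}.$$
The bounds above give $\|h_\theta\|_{\mathcal H^\ell}\le C_\ell$ in every Sobolev space $\mathcal H^\ell(\mathbb R^d)$. With $\Delta=\|f_{\theta,M}-f_M^*\|$, we have $|g_\theta|\le C(1+\|y\|)\Delta$. Hölder's inequality gives
$$\|h_\theta\|_{L^2}^2\le C\Big(\int\Delta^2\pi\Big)^{1-2a}\Big(\int\Delta^2(1+\|y\|)^{1/a}\pi^{1/2}\Big)^{2a}\le C\,\mathcal E(\theta)^{1-2a}.$$
Now use the interpolation inequality $\|h\|_{\mathcal H^d}\le\|h\|_{L^2}^{1-d/\ell}\|h\|_{\mathcal H^\ell}^{d/\ell}$. Choosing $a$ small and $\ell$ large yields $\|h_\theta\|_{\mathcal H^d}\le C\mathcal E(\theta)^\beta$.

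By Sobolev embedding, evaluation at $y$ is represented by an element $e_y\in\mathcal H^d$ of constant norm. Define
$$Y_i=\mathbf 1_{M_i=M}\,\pi(y_i)^{-(1-a)/2}\,e_{y_i}.$$
Then $\mathbf 1_{M_i=M}\,g_\theta(y_i)=\langle h_\theta,Y_i\rangle$. The $Y_i$ are i.i.d., do not depend on $\theta$, and satisfy $\mathbb E\|Y_i\|^2\le C\int\pi^a<\infty$. Hence $\|n^{-1}\sum_iY_i-\mathbb EY_1\|=O_P(n^{-1/2})$. Apply the Cauchy–Schwarz inequality and sum over the finitely many masks. ∎

**Lemma A.7 (Compactness).** *Assume the hypothesis of Theorem 3.6(a). Let $\theta_n\in\Theta$ satisfy $\mathcal E(\theta_n)\to0$ and $\limsup\operatorname{Ent}(\theta_n)\le\operatorname{Ent}(\theta^*)$. Then, up to order and signs, the $p$ most used columns converge to $A$ and the noise covariances converge to $D$. The pair (support, code) converges in law to $(\operatorname{supp}z,z)$.*

*Proof.* It suffices to find such a subsequence within every subsequence. Sort the columns by decreasing usage, and pad each dictionary with infinitely many unused copies of its first column. Since $\sum_ju_j\le k$, we have $u_j\le k/j$. So for $J>k$,
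$$\sum_{j>J}u_j\le\frac{\operatorname{Ent}(\theta_n)}{\log(J/k)} .$$
Together with the moment bound in $\Theta_b$, this makes the pairs (support, code) tight in the countable disjoint union $\bigsqcup_{|T|\le k}\mathbb R^T$.

Pass to a subsequence along which these pairs converge in law to some $(T,z')$, every column converges, and the noise covariances converge. The limit is a candidate $\theta$ of countable width. Under the second alternative of Theorem 3.6(a), the stated inequality passes to the limit, so $\theta$ is decodable.

The signals converge in law and are uniformly integrable. So the transforms $N'$ and $Z'$, and hence the predictors, converge pointwise. Fatou's lemma gives $\mathcal E(\theta)=0$. By Theorem 3.2, $\theta$ has the true signal law and noise covariance.

The usages converge to $u_j=\mathbb P(j\in T)$, so Fatou's lemma also gives $\sum_ju_j\log(1/u_j)\le\operatorname{Ent}(\theta^*)$. Thus equality holds in Lemma A.5. Since the $u_j$ are nonincreasing, the used columns are the first $p$, and the claim follows. ∎

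For part (b), consider candidates with Gaussian codes and exactly $p$ columns. Parametrize them by $\phi=(F,w,D')$, where $F=sB$ and $w_T$ is the probability of the $k$-set $T\subseteq[p]$. Put $\Sigma_T=F_TF_T^\top+D'$. For a mask $M$, let $\pi_T$ be the density of $\mathcal N(0,[\Sigma_T]_{MM})$ and let $R_T=[\Sigma_T]_{HM}[\Sigma_T]_{MM}^{-1}$. Then
$$f_{\phi,M}(t)=\frac{\sum_Tw_T\pi_T(t)R_Tt}{\sum_Tw_T\pi_T(t)} .$$
Let $\phi^*$ be the true parameter, and write $\|f\|_\circ^2=\sum_M\int_{\|t\|\le1}\|f_M(t)\|^2dt$.

**Lemma A.8 (Infinitesimal Identifiability).** *For $\phi$ near $\phi^*$, we have $\|f_\phi-f^*\|_\circ\ge c\|\phi-\phi^*\|$.*

*Proof.* The formula above is smooth in $\phi$ near $\phi^*$, uniformly for $\|t\|\le1$, even if some $w_T$ are slightly negative. It suffices to show that its derivative is injective on directions $\dot\phi=(\dot F,\dot w,\dot D)$ with $\sum_T\dot w_T=0$.

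Suppose the derivative vanishes in direction $\dot\phi$. Dots denote derivatives in this direction, and all other quantities are evaluated at $\phi^*$. Define the polynomials $q_T=\dot w_T+w_T\dot\pi_T/\pi_T$. By analyticity, for every mask and all $t\in\mathbb R^m$,
$$\sum_{S,T}w_S\,\pi_S\pi_T\,\big[q_T(R_T-R_S)t+w_T\dot R_Tt\big]=0. \tag{A.8}$$

By the Woodbury identity, $G_T=D_M^{-1}-[\Sigma_T]_{MM}^{-1}$ is positive semidefinite with range $V_T$. The product $\pi_S\pi_T$ is a positive multiple of
$$\exp(-t^\top D_M^{-1}t)\,\exp\big(t^\top(G_S+G_T)t/2\big).$$
Exponentials of distinct quadratic forms are linearly independent over polynomials, as one sees by comparing growth along generic lines through the origin. So the terms of (A.8) with any given value of $G_S+G_T$ sum to zero.

*Single supports.* Let $S\in\mathcal S$. The range of a sum of positive semidefinite matrices is the sum of their ranges. So $2G_S$ arises only from the pair $(S,S)$, and $\dot R_S=0$ for every mask.

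Take $K\subseteq[d]$ of size $m+1$, and let $\Omega=[\Sigma_S]_{KK}^{-1}$. For the mask $K\setminus\{i\}$, row $i$ of $R_S$ is $(-\Omega_{ij}/\Omega_{ii})_{j\ne i}$. All these rows have zero derivative, so $\dot\Omega=\Gamma\Omega$ for a diagonal matrix $\Gamma$. Since $\dot\Omega$ is symmetric, $\Gamma$ commutes with $\Omega$, and hence with $D_K^{-1}-\Omega$. The range of the latter is $\operatorname{span}(D_K^{-1}P_KA_S)$, so $\Gamma$ is scalar by Lemma A.9(c). Comparing overlapping sets $K$ gives $\dot\Sigma_S=\kappa_S\Sigma_S$ for a scalar $\kappa_S$. Therefore
$$q_S/w_S=\dot w_S/w_S+\tfrac12\kappa_S\big(t^\top(D_M^{-1}-G_S)t-m\big). \tag{A.9}$$

*Pairs of supports.* Fix a mask and let $\mathcal T=\mathcal S\cup\{T:q_T\not\equiv0\}$. Consider the polytope $\operatorname{conv}\{G_T:T\in\mathcal T\}$. Comparing ranges shows that every $G_T$, $T\in\mathcal T$, is a vertex.

If $G_S$ and $G_T$ span an edge, no other unordered pair from $\mathcal T$ has the same sum. Then (A.8) gives $(w_Sq_T-w_Tq_S)(R_T-R_S)t=0$. The column space of $R_T$ is $\operatorname{span}(P_HA_T)$, so $R_T\ne R_S$. Thus $w_Sq_T=w_Tq_S$ along every edge.

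An edge from $S\in\mathcal S$ to $T\notin\mathcal S$ would give $q_T\equiv0$, which is excluded. The graph of a polytope is connected, so $\mathcal T=\mathcal S$ and $q_S/w_S$ is the same for all $S\in\mathcal S$. In particular, $\dot w_T=0$ for $T\notin\mathcal S$.

For distinct $S,T\in\mathcal S$, the quadratic terms of (A.9) give
$$\kappa_S(D_M^{-1}-G_S)=\kappa_T(D_M^{-1}-G_T).$$
Applying both sides to a nonzero vector orthogonal to $V_S+V_T$ shows that $\kappa_S=\kappa_T$. Since $G_S\ne G_T$, both are zero. So $\dot w$ is proportional to $w$, and $\sum_T\dot w_T=0$ gives $\dot w=0$.

*Noise and atoms.* For every $S\in\mathcal S$ we now have
$$\dot D+\dot F_SF_S^\top+F_S\dot F_S^\top=0 .$$
Given a coordinate $i$, choose two sets of $k+1$ coordinates that meet only in $i$. By general position, each is the exact support of a vector orthogonal to $\operatorname{span}(A_S)$. Evaluating the equation on these two vectors gives $\dot D_{ii}=0$. So $\dot D=0$.

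It follows that $\dot F_S=F_SX_S$ with $X_S$ skew-symmetric. The column $\dot F_j$ lies in $\operatorname{span}(A_S)$ for every $S\in\mathcal S$ containing $j$. By Assumption 3.1(3) and Lemma A.9(a), it is a multiple of $A_j$. Thus $X_S$ is also diagonal, and $\dot F=0$. ∎

*Proof of Theorem 3.6.* Write $\lambda=\lambda_n$, $\hat{\mathcal E}=\mathcal E(\hat\theta)$ and $\hat e=\operatorname{Ent}(\hat\theta)-\operatorname{Ent}(\theta^*)$. Choose $\beta\in(0,1/2)$ with $1/(2-2\beta)\ge2\gamma$. Comparing $\hat\theta$ with $\theta^*$ in (3.1), Lemma A.6 and Young's inequality give
$$\hat{\mathcal E}+\lambda\hat e\le X_n\hat{\mathcal E}^\beta+\lambda^2\le\tfrac12\hat{\mathcal E}+CX_n^{1/(1-\beta)}+\lambda^2 .$$
So for some nonnegative $W_n=O_P(1)$,
$$\tfrac12\hat{\mathcal E}+\lambda\hat e\le W_n\lambda^2. \tag{A.10}$$
This gives $\hat e\le W_n\lambda$. Since $\hat e\ge-\operatorname{Ent}(\theta^*)$, it also gives $\hat{\mathcal E}=O_P(\lambda)$. Lemma A.7 now proves (a).

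For (b), label and sign the columns as in Lemma A.7. Let $\hat\phi$ be the parameter obtained by conditioning $\hat Q$ on using only the first $p$ columns, and put $r=\|\hat\phi-\phi^*\|$. By Lemma A.7, $r$ and $\hat\delta$ tend to zero in probability. We may therefore work on the event that both are small.

On the unit ball, the transforms $N'$ and $Z'$ of every Gaussian component are uniformly bounded, and $Z'$ is bounded below. So $\|f_{\hat\theta}-f_{\hat\phi}\|_\circ\le C\hat\delta$. The true density of $y_M$ is also bounded below there, so $\|f_{\hat\theta}-f^*\|_\circ\le C\hat{\mathcal E}^{1/2}$. Lemma A.8 gives
$$r\le C\big(\hat{\mathcal E}^{1/2}+\hat\delta\big). \tag{A.11}$$

For $j\le p$ we have $|u_j-u_j^*|\le C(r+\hat\delta)$, and $u_j^*>0$. For $j>p$ we have $u_j\le\hat\delta$, while $\sum_{j>p}u_j\ge\hat\delta$. Hence, for small $\hat\delta$,
$$\hat e\ \ge\ \hat\delta\log(1/\hat\delta)-C(r+\hat\delta)\ \ge\ \hat\delta-C\hat{\mathcal E}^{1/2}.$$
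Substituting into (A.10) gives
$$\tfrac12\hat{\mathcal E}+\lambda\hat\delta\le W_n\lambda^2+C\lambda\hat{\mathcal E}^{1/2}.$$
Therefore $\hat{\mathcal E}^{1/2}$ and $\hat\delta$ are $O_P(\lambda)$, and so is $r$ by (A.11). Normalizing the columns of $F$ is Lipschitz near $\phi^*$, so $\operatorname{err}_n=O_P(\lambda)$. ∎

### A.4 Auxiliary Lemmas

**Lemma A.9.** *Let $A$ be in general position.*

*(a) If $\xi\ne0$ and $\|\xi\|_0\le\min(|K|,4k)$, then $P_KA\xi\ne0$.*

*(b) Let $4k<\ell\le d$. Suppose that for every $K$ of size $\ell$ we have $x_K=P_KA\xi^K$ with $\xi^K$ $2k$-sparse. Then all $\xi^K$ equal a single $\xi$, and $x=A\xi$.*

*(c) Let $|K|\ge4k$, and let $V\ne0$ be spanned by at most $2k$ columns of $D_K^{-1}P_KA$. Every diagonal matrix that maps $V$ into itself is scalar.*

*Proof.* Part (a) follows from the definition.

For (b), two sets that differ by one exchange share at least $4k$ coordinates, so their vectors $\xi^K$ agree by (a). Such exchanges connect all sets of size $\ell$.

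For (c), a nonscalar diagonal matrix has an eigenspace spanned by at most $|K|/2$ coordinate vectors. The projection onto this eigenspace is a polynomial in the matrix, so it preserves $V$. The spanning columns have no zero entries. Projecting one of them gives a nonzero vector of $V$ with at least $2k$ zero entries, which contradicts (a). ∎

**Lemma A.10 (Wiener; see Katznelson, 2004, Chapter VI).** *For a finite positive measure on $\mathbb R$ with Fourier transform $h$, the average $T^{-1}\int_0^T|h|^2$ converges to the sum of the squared masses of its atoms. In particular, $h$ is negligible if and only if the measure has no atoms.*

**Lemma A.11.** *Let $g\not\equiv0$ be entire of exponential type. For all large real $\tau$ outside a set of density zero,*
$$|g(\tau)|\ge e^{-\tau^{3/2}}\qquad\text{and}\qquad|\dot g(\tau)|\le\tau^{1/2}|g(\tau)|.$$

*Proof.* Both bounds are clear for polynomials. In general, $g$ has order at most one. By Hadamard's factorization and minimum modulus estimate (Stein and Shakarchi, 2003, Chapter 5, Section 5), for each $s\in(1,2)$ we have $|g(\tau)|\ge e^{-C\tau^s}$ for large $\tau$ outside intervals of finite total length. This gives the first bound.

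By Gundersen (1988, Corollary 2), a transcendental meromorphic function of finite order $\varrho$ satisfies $|\dot g(\tau)/g(\tau)|\le\tau^{\varrho-1+\varepsilon}$, for any fixed $\varepsilon>0$, at all $\tau>1$ outside a set of finite logarithmic measure. Such a set has density zero. Taking $\varepsilon=1/2$ gives the second bound. ∎
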